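# NORM CONSISTENCY OF *M*-ESTIMATORS OF $p$ REGRESSION PARAMETERS WHEN THE LEVERAGES ARE SMALL: THE THRESHOLDS $n^{3/4}$ AND $n^{4/5}$

Claude

*Autonomous unpublished manuscript*

Let $\hat\beta$ be an $M$-estimator in the linear model $Y=X\beta+R$, where $X$ is $n\times p$ with largest leverage $h\to0$ and the errors are i.i.d. but need not be symmetric. The score is either monotone and Lipschitz or that of a regression quantile, subject to smoothness and moment conditions. It is shown that $\|X(\hat\beta-\beta)\|^2=O_p(p)$ whenever $ph^3$ is bounded, with no other condition on $X$. For larger $p$ the same rate holds under a design condition much weaker than those of Portnoy (1984). If the score is bounded and $p$ is at most a power of $1/h$, every design gives the rate $O_p(p+p^2h^3)$. The second term is attained by Huber's estimator and by least absolute deviations for suitable skewed errors. For these errors, and designs with $X'X=nI$ and $h=O(p/n)$, where $p/n\to0$, the rate $\|\hat\beta-\beta\|^2=O_p(p/n)$ holds for all such designs exactly when $p=O(n^{3/4})$. Norm consistency holds for all of them exactly when $p=o(n^{4/5})$.

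*AMS subject classifications.* Primary 62G35; secondary 62F12, 62J05.

*Key words and phrases.* $M$-estimators, regression quantiles, leverage, consistency, increasing dimension.

## 1. Introduction.

Suppose that for each $n$

$$Y=X\beta+R, \tag{1.1}$$

where $X$ is a nonrandom $n\times p$ matrix of rank $p$ with rows $x_i'$, and $R_1,\dots,R_n$ are i.i.d. The design and $p$ vary with $n$, while the error distribution is fixed. Given a convex function $\rho$ with derivative $\psi$, an $M$-estimator is any minimizer $\hat\beta$ of $\sum\rho(Y_i-x_i'\beta)$. For continuous $\psi$ these are exactly the roots of $\sum x_i\psi(Y_i-x_i'\beta)=0$. The problem is to find the designs for which

$$\|X(\hat\beta-\beta)\|^2=O_p(p). \tag{1.2}$$

Let $h$ be the largest diagonal element of $H=X(X'X)^{-1}X'$. Call the designs *balanced* if $X'X=nI$ and $h=O(p/n)$. For these, (1.2) says that $\|\hat\beta-\beta\|^2=O_p(p/n)$.

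Earlier results are of two kinds. The first kind restricts only the leverages. Following Huber (1973), Yohai and Maronna (1979) proved (1.2) when $ph\to0$, which for balanced designs means $p=o(n^{1/2})$. For smooth $\psi$, Mammen (1989) obtained a stochastic expansion when $hn^{1/3}(\log n)^{2/3}\to0$, which allows $p=o((n/\log n)^{2/3})$. For regression quantiles, the rate theorem of Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019), in a more general model, requires the analogue of $ph\to0$ with an additional logarithmic factor.

Results of the second kind allow $p$ to be nearly as large as $n$, but require every vector in the column space of $X$ to be spread over many coordinates. Theorem 3.2 of Portnoy (1984) gives (1.2) when $p\log p/n\to0$ and the rows resemble a sample from a smooth distribution; see also He and Shao (2000). For Huber's loss and symmetric errors, d'Orsi, Novikov and Steurer (2021) require only that no set of $Cp$ coordinates carry nearly all the length of such a vector. Pensia, Jog and Loh (2020) use a related stability condition. The regime $p/n\to\text{const}>0$, studied by El Karoui et al. (2013) and Lei, Bickel and El Karoui (2018), is not treated here.

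Theorem 3.4 below weakens the design conditions of both kinds. Under the regularity conditions of Section 2 and $h\to0$, it gives (1.2) as soon as the column space is spread relative to sets of order $ph^2$ coordinates, in place of sets of order $p$ or $n$. This is automatic when $ph^3=O(1)$. If $\psi$ is bounded and $p$ is at most a power of $1/h$, the theorem also gives, for every design,

$$\|X(\hat\beta-\beta)\|^2=O_p(p+p^2h^3). \tag{1.3}$$

Regression quantiles are included, and there are no logarithmic factors. Section 4 compares the design conditions, and Section 5 completes the proof for quantiles. Section 6 shows that the term $p^2h^3$ is attained by balanced designs under suitable skewed errors, which yields the two thresholds in the title.

The assumptions on a Lipschitz score are somewhat stronger than Portnoy's. They include monotonicity, a derivative of bounded variation, a sixth moment of $\psi(R_1)$, and a quadratic error bound in the linear approximation of $E\psi(R_1-t)$. Sharpness refers to the worst design with given leverage. No condition is claimed to be necessary for an individual design or for symmetric errors.

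Once $p$ exceeds $n^{2/3}$, some of the errors $x_i'(\hat\beta-\beta)$ can diverge (Theorem 6.1), so an expansion that is uniform over the observations is not available. The proof instead constructs a point at which the estimating equation holds up to a residual of squared length $O_p(ph)$. It then shows that the objective function grows away from this point, quadratically in small coordinates and linearly in large ones, up to an error of the same order $ph$.

By equivariance, take $\beta=0$ from now on.

## 2. Conditions for consistency.

Let $V$ be the column space of $X$, let $h_i=H_{ii}$, and put

$$L(v)=\sum\rho(R_i-v_i),\qquad \phi(t)=\min(t^2,|t|),\qquad \Delta(v)=\sum\phi(v_i).$$

Thus $X\hat\beta$ minimizes $L$ on $V$.

*Conditions on $R_i$ and $\rho$.* Fix a number $q\ge6$. One of the following two conditions is assumed.

**P:** $\psi$ is nondecreasing and absolutely continuous, with a right-continuous derivative $\psi'$ of bounded variation on the line, and $E|\psi(R_1)|^q<\infty$. For some $d>0$,
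$$\lambda(t)\equiv-E\psi(R_1-t)=dt+O(t^2)\quad\text{as }t\to0 .$$
For some $c_0\in(0,1]$, the variable $W_i=\inf\{\psi'(R_i-t):|t|<2c_0\}$ has positive mean.

**Q:** $\rho(r)=r(\tau-1\{r<0\})$ with $0<\tau<1$, and $P(R_1\le t)=\tau+dt+O(t^2)$ as $t\to0$, for some $d>0$.

The last part of P is Portnoy's condition P2. If $\psi$ is bounded, and in particular under Q, then $q$ may be taken arbitrarily large and $R_1$ need have no moments. For Huber's score $\psi(r)=\max(-1,\min(r,1))$, condition P holds if $R_1$ has a bounded density, $E\psi(R_1)=0$ and $P(|R_1|<1)>0$.

*Conditions on $X$.* It is assumed throughout that $h\to0$. The first part of the main theorem also uses the following condition.

**D:** there is $a>0$ such that, for all large $n$, $\Delta(v)\ge aph$ for every $v\in V$ with $\|v\|^2=p$.

Portnoy's conditions imply the much stronger bound $\Delta(v)\ge ap$; see Section 4.

*Notation and elementary facts.* Constants $c,C>0$ may change from line to line. They may depend on $\rho$, the error law and any fixed parameters, but not on $n$. Write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. For $s\ge1$ and $v\in V$,

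$$\sum h_i^s\le ph^{s-1},\qquad \sum_jH_{ij}^2=h_i,\qquad |H_{ij}|\le h,\qquad |v_i|\le\sqrt h\,\|v\|. \tag{2.1}$$

If $\zeta$ has i.i.d. centered coordinates and $r\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\|(H\zeta)_i\|_r\le C\sqrt{h_i}\,\|\zeta_1\|_r. \tag{2.2}$$

Finally, for $s>0$,

$$\min(s,s^2)\Delta(v)\le\Delta(sv)\le\max(s,s^2)\Delta(v). \tag{2.3}$$

## 3. The consistency results.

The first lemma obtains bounds that are uniform on $V$ by random smoothing and relative entropy. This device is taken from Audibert and Catoni (2011) and Oliveira (2016). Laplace smoothing is used because its entropy cost is controlled by $\Delta$.

**LEMMA 3.1.** *Let $\chi_1,\dots,\chi_n$ be i.i.d. random continuous nondecreasing functions from $\mathbb R$ to $[0,A]$ which vanish on $(-\infty,0]$, and let $\bar\chi=E\chi_1$. Let $\zeta$ have independent coordinates with density $\frac12e^{-|t|}$, let $\sigma>0$, and put $\ell=\sum E\bar\chi(2\sigma(H\zeta)_i)$. Then each of*

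$$\sup_{z\in V}\Big\{\tfrac12\sum\bar\chi(z_i/4)-\sum\chi_i(z_i)-A\Delta(z/\sigma)\Big\},$$

$$\sup_{z\in V}\Big\{\sum\chi_i(z_i/4)-2\sum\bar\chi(z_i)-A\Delta(z/\sigma)\Big\}$$

*is nonnegative and has expectation at most $3\ell$.*

PROOF. Taking $z=0$ gives nonnegativity. For $t\in\mathbb R^n$ let $\Xi(t)=\sum(\frac12\bar\chi-\chi_i)(t_i)$ in the first case, and $\Xi(t)=\sum(\chi_i-2\bar\chi)(t_i)$ in the second. Since $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$, in both cases $E\exp(\Xi(t)/A)\le1$.

Take $\zeta$ independent of the $\chi_i$, and put $\omega=\sigma H\zeta$. A Laplace law shifted by $u$ has relative entropy $|u|-1+e^{-|u|}\le\phi(u)$ with respect to the unshifted law. Also $H(z/2+\sigma\zeta)=z/2+\omega$ for $z\in V$. The variational inequality for relative entropy therefore gives, for all $z\in V$,

$$E_\zeta\,\Xi(z/2+\omega)-A\Delta(z/\sigma)\le A\log E_\zeta\exp(\Xi(\omega)/A).$$

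The right side does not involve $z$, and it has nonpositive expectation by Jensen's inequality.

Any nonnegative nondecreasing function $\chi$ satisfies

$$\chi(z_i/4)\le\chi(z_i/2+\omega_i)+\chi(-\omega_i),\qquad \chi(z_i/2+\omega_i)\le\chi(z_i)+\chi(2\omega_i).$$

Apply these inequalities to $\chi_i$ and $\bar\chi$. The extra terms do not involve $z$, and by the symmetry of $\omega_i$ their total expectation is at most $3\ell$. □

From now on put

$$T=h^{-q-1},\qquad \epsilon=1/(4q+8),\qquad\text{so that}\quad (T/h)^{2\epsilon}=h^{-1/2}.$$

Call i.i.d. jointly measurable random functions $g_1,\dots,g_n$ on $[0,T]$ *admissible* if

$$0\le g_i(t)\le1+(t/h)^\epsilon,\qquad Eg_i(t)\le\min(t,1).$$

For such a family write $G_i(t)=\int_0^{\min(t_+,T)}g_i(s)\,ds$.

**LEMMA 3.2.** *In each of the following statements, $Z\ge0$ is a random variable with $EZ\le Cph$, and the inequality holds simultaneously for all $z\in V$.*

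(a) *If $\{g_i\}$ is admissible, then $\sum G_i(|z_i|)\le96\Delta(z)+Z$.*

(b) *If $\{g_i^+\}$ and $\{g_i^-\}$ are admissible and $Eg_i^\pm(t)\ge\gamma\min(t,1)$ for a fixed $\gamma>0$, then*
$$\sum\{G_i^+(z_i)+G_i^-(-z_i)\}\ge\frac{\gamma}{128}\Delta(z)-\frac2T\|z\|^2-Z .$$

PROOF. Let $\{g_i\}$ be admissible, and extend $g_i$ by zero beyond $T$. Put $t_{-1}=0$ and $t_j=2^jh$ for $j\ge0$, and let $J$ be the first index with $t_J\ge T$. Then $G_i=\sum_{j=0}^J\chi_{ij}$, where

$$\chi_{ij}(t)=\int_{t_{j-1}}^{t_j}g_i(s)1\{s<t\}\,ds\le A_j\equiv2^{1+\epsilon j}t_j .$$

Apply Lemma 3.1 to the $j$th family with $\sigma_j=B\sqrt h\,2^{(1-\epsilon)j}$, where the constant $B\ge1$ will be chosen below.

Since $\bar\chi_0(t)\le t^2$, we have $\ell_0\le CB^2ph$. For $j\ge1$ and $r=3/\epsilon$,
$$\bar\chi_j(t)\le t_j^21\{t>t_j/2\}\le t_j^2|2t/t_j|^r .$$
By (2.1) and (2.2),
$$\ell_j\le Ct_j^2(\sigma_j/t_j)^rph^{r/2-1}=CB^r2^{-j}ph .$$

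By (2.3), the total entropy term $\sum_jA_j\Delta(z/\sigma_j)$ is at most $\Delta(z)$ times

$$\sum_{j=0}^JA_j(\sigma_j^{-2}+\sigma_j^{-1})=\frac2{B^2}\sum_{j=0}^J2^{(3\epsilon-1)j}+\frac{2\sqrt h}B\sum_{j=0}^J2^{2\epsilon j}\le\frac CB .$$

The last step uses $2^J\le2T/h$. Given $\theta>0$, choose $B$ so that $C/B\le\theta$. Summing over $j$ and writing $\bar G=EG_1$ gives

$$\sum G_i(z_i/4)\le2\sum\bar G(z_i)+\theta\Delta(z)+Z, \tag{3.1}$$

$$\sum G_i(z_i)\ge\tfrac12\sum\bar G(z_i/4)-\theta\Delta(z)-Z, \tag{3.2}$$

with $EZ\le Cph$.

For (a), apply (3.1) to $4z$ and $-4z$ with $\theta=1$, and use $\bar G\le\phi$.

For (b), note that $\bar G^\pm(t)\ge\frac\gamma2\phi(\min(t_+,T))$. Hence
$$\tfrac12\bar G^\pm(t/4)\ge\frac\gamma{64}\phi(t_+)-\frac{t^2}T .$$
Apply (3.2) with $\theta=\gamma/256$ to $G^+$ at $z$ and to $G^-$ at $-z$, and add. □

**LEMMA 3.3.** *Assume P or Q, and $h\to0$. On a suitable probability space carrying $R$, there are a random vector $y\in V$ and random variables $Z_1,Z_2\ge0$ with*
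$$E\|y\|^2=O(p),\qquad EZ_1=O(ph),\qquad EZ_2^2=o(ph^{q/2-1}),$$
*such that for all large $n$ and all $z\in V$,*

$$L(y+z)-L(y)\ge c\Delta(z)-Z_1-Z_2\|z\|-Ch^q\|z\|^2. \tag{3.3}$$

The following definition is used in both cases. A random vector $b\in\mathbb R^n$ is *negligible* if
$$E\|b\|^2=O(ph)\quad\text{and}\quad \sum E|b_i|^r=o(ph^{q/2-1})\ \text{ for some fixed } r\ge2 .$$
For any $\theta>0$, separating the cases $|z_i|\le1$ and $|z_i|>1$ gives

$$\sum|b_iz_i|\le\theta\Delta(z)+\|b\|^2/\theta+\Big(\sum b_i^21\{|b_i|>\theta\}\Big)^{1/2}\|z\|. \tag{3.4}$$

So a fixed number of terms $\sum|b_iz_i|$ with $b$ negligible can be absorbed into the right side of (3.3).

PROOF UNDER P. (The proof under Q occupies Section 5.) Let $e_i=\psi(R_i)$, let $e_i^*$ be $e_i1\{|e_i|\le h^{-1/4}\}$ minus its mean, and set
$$y=He^*/d .$$
Then $E(e_i-e_i^*)^2\le hEe_i^6$ and $\|e_i-e_i^*\|_q\to0$. So $H(e-e^*)$ is negligible, by (2.2) with $r=q$. Also by (2.2),
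$$Ey_i^4\le Ch_i^2,\qquad \sum E|y_i|^r\le Cph^{r/4-1}\quad(r\ge2).$$
Hence $E\|y\|^2\le Cp$, and the vector $(y_i^2)$ is negligible.

*Step 1: growth away from $y$.* Let $g_i^\pm(t)=W_i\min(t,1)/\sup\psi'$. If $|y_i|\le c_0$, then
$$\rho(R_i-y_i-z_i)-\rho(R_i-y_i)+z_i\psi(R_i-y_i)\ge W_i\int_0^{|z_i|}\min(t,c_0)\,dt\ge cG_i^+(|z_i|).$$
The left side is always nonnegative, and $G_i^+(|z_i|)\le|z_i|$. Therefore

$$L(y+z)-L(y)\ge c\sum G_i^+(|z_i|)-C\sum y_i^2|z_i|-\sum z_i\psi(R_i-y_i).$$

By Lemma 3.2(b) and (3.4), it remains to write the last sum, for $z\in V$, as the inner product of $z$ with a sum of negligible vectors.

*Step 2: the score at $y$.* Let $[t]$ be the point of $[-1,1]$ nearest to $t$, and define
$$\xi(x,t)=\psi(x-[t])-\psi(x)+\lambda([t]).$$
This function is Lipschitz in $t$ and vanishes at $t=0$. Moreover $E\xi(R_1,t)=0$ for each $t$. Put $\xi_i=\xi(R_i,y_i)$ and $m_i=E\xi_i$. By P,
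$$\psi(R_i-y_i)=e_i-dy_i+\xi_i+b_i,\qquad |b_i|\le Cy_i^2 .$$
So for $z\in V$,
$$\sum z_i\psi(R_i-y_i)=z'\{H(e-e^*)+b+m+H(\xi-m)\}.$$
The first two vectors are negligible.

The other two are handled by leaving out one and two observations, a technique used for example by El Karoui et al. (2013). Let $\tilde\xi_i=\xi(R_i,y_i-h_ie_i^*/d)$. It has conditional mean zero given $\{R_l:l\ne i\}$. Also $E\tilde\xi_i^2\le Ch_i$ and $|\xi_i-\tilde\xi_i|\le Ch_i|e_i^*|$. In particular $|m_i|\le Ch_i$, so $m$ is negligible.

For $j\ne i$, define $\tilde\xi_{ij}$ by also removing $H_{ij}e_j^*/d$ from the second argument of $\tilde\xi_i$. It does not depend on $R_j$, and it too has conditional mean zero given $\{R_l:l\ne i\}$. Hence
$$|E\tilde\xi_i\tilde\xi_j|=|E(\tilde\xi_i-\tilde\xi_{ij})(\tilde\xi_j-\tilde\xi_{ji})|\le CH_{ij}^2 .$$
It follows from (2.1) that

$$E\|H(\xi-m)\|^2\le2E\|\xi-\tilde\xi\|^2+2E\,\tilde\xi'H\tilde\xi\le C\sum h_i^2+C\sum_{i,j}|H_{ij}|^3\le Cph. \tag{3.5}$$

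*Step 3: higher moments of $H(\xi-m)$.* We use the following consequence of Talagrand's (1995) convex distance inequality. Suppose that a function $f$ of independent variables satisfies
$$f(R)-f(\tilde R)\le\sum c_j(R)1\{R_j\ne\tilde R_j\},\qquad \sum c_j(R)^2\le s^2,$$
for all $R,\tilde R$. Then $P\{|f-\operatorname{med}f|\ge t\}\le4e^{-t^2/4s^2}$, and hence $\|f-Ef\|_r\le Cs$ for each $r$.

Since $\psi'$ has bounded variation, $\psi=\psi_1-\psi_2$, where $\psi_1,\psi_2$ are convex and have a Lipschitz constant $M$. Let
$$k_l(x,t)=\psi_l(x-[t])-\psi_l(x)+M(|t|-1)_+,\qquad \bar k_l(t)=Ek_l(R_1,t).$$
Then $\xi=k_1-k_2-\bar k_1+\bar k_2$. Each of these four functions is convex and $M$-Lipschitz in $t$, and changes by at most $2M$ when $x$ changes.

Let $k$ be one of them, let $a_j\ge0$, and put $f(R)=\sum a_jk(R_j,y_j)$. Let $v_j$ be $a_j$ times the right derivative of $k(R_j,\cdot)$ at $y_j$. Write $\tilde y$ for the vector $y$ computed from $\tilde R$. Convexity gives

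$$f(R)-f(\tilde R)\le v'(y-\tilde y)+2M\sum a_j1\{R_j\ne\tilde R_j\}\le C\sum\big(h^{-1/4}|(Hv)_j|+a_j\big)1\{R_j\ne\tilde R_j\}.$$

Since $\|Hv\|\le M\|a\|$, we obtain $\|f-Ef\|_r\le Ch^{-1/4}\|a\|$. Apply this to the positive and negative parts of each row of $H$. The result is
$$\sum E|(H(\xi-m))_i|^r\le Cph^{r/4-1}.$$
With $r>2q$, this and (3.5) show that $H(\xi-m)$ is negligible. □

**THEOREM 3.4.** *Assume P or Q, and $h\to0$. In each of the following cases, minimizers exist with probability tending to one and the bound holds uniformly over all minimizers.*

(i) *If D holds, then $\|X\hat\beta\|^2=O_p(p)$.*

(ii) *If $ph^{q/2}=O(1)$, then $\|X\hat\beta\|^2=O_p(p+p^2h^3)$, with no further condition on $X$.*

*In particular, $\|X\hat\beta\|^2=O_p(p)$ whenever $ph^3=O(1)$.*

PROOF. Suppose that the right side of (3.3) is positive on $\{z\in V:\|z\|=M\}$. By convexity, minimizers then exist and all satisfy $\|X\hat\beta-y\|\le M$. Since $\|y\|^2=O_p(p)$, it suffices to find a suitable $M$.

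(i) Take $M=B\sqrt p$ with $B\ge1$ fixed. On the sphere, $\Delta(z)\ge aBph$ by D and (2.3). Since $q\ge6$, both $Z_2M$ and $h^qM^2$ are $o_p(ph)$. By Markov's inequality for $Z_1$, the limit superior of the probability that positivity fails is at most $C/B$.

(ii) Take $M=B(\sqrt{ph}+ph^{3/2})$. By (2.1), on the sphere,
$$\Delta(z)\ge\frac{\|z\|^2}{\max(1,\max_i|z_i|)}\ge\Delta_0\equiv M\min(M,h^{-1/2})\ge Bph .$$
Since $ph^{q/2-1}\le\min(ph,C/h)$, we have $Z_2M=o_p(\Delta_0)$. Since $M\le2Bp=O(h^{-q/2})$, we also have $h^qM^2=o(\Delta_0)$. The conclusion follows as in (i). □

**COROLLARY 3.5.** *Assume P or Q. Suppose that $h=O(p/n)$ and that the least eigenvalue of $X'X/n$ is bounded away from zero. If $p=O(n^{3/4})$, then $\|\hat\beta\|^2=O_p(p/n)$. If $q\ge8$ and $p=o(n^{4/5})$, then $\|\hat\beta\|\to_p0$.*

PROOF. In both cases $h\to0$ and $ph^{q/2}$ is bounded. Theorem 3.4(ii) gives $\|\hat\beta\|^2=O_p(p/n+p^5/n^4)$. □

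## 4. Designs satisfying the conditions.

Taken at $\beta=0$, conditions X1 and X2 of Portnoy (1984) say the following. There are constants $a,C$, and for each $\theta>0$ a constant $C_\theta$, such that all unit vectors $w$ satisfy

$$\sum(x_i'w)^21\{|x_i'w|\le C\}\ge an,\qquad \sum(x_i'w)^21\{|x_i'w|>C_\theta\}\le\theta n. \tag{4.1}$$

**THEOREM 4.1.** (a) *Condition D holds if, for some $a\in(0,1]$,*

$$\sum_{i\notin J}v_i^2\ge a\|v\|^2\quad\text{for all }v\in V\text{ and all sets }J\text{ with }\#J\le aph^2. \tag{4.2}$$

(b) *If $ph^3=O(1)$, then (4.2) holds.*

(c) *If (4.1) holds, then $h\to0$, and D holds even with $ap$ in place of $aph$.*

PROOF. (a) Let $\|v\|^2=p$ and $J=\{i:|v_i|>1/(\sqrt a\,h)\}$. Then $\#J\le aph^2$, and so
$$\Delta(v)\ge\sqrt a\,h\sum_{i\notin J}v_i^2\ge a^{3/2}ph .$$

(b) By (2.1), $\sum_{i\in J}v_i^2\le aph^3\|v\|^2$. Take $a$ small.

(c) By (4.1), the eigenvalues of $X'X/n$ lie between two positive constants. Also $\|x_i\|^2\le\theta n+C_\theta^2$ for every $\theta$, so $h\to0$. If $v=tXw$ with $t>0$, $\|w\|=1$ and $\|v\|^2=p$, then $t^2$ is of exact order $p/n\le1$. Hence $\Delta(v)\ge t^2an/\max(1,Ct)\ge cp$. □

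REMARK. Suppose that the rows are i.i.d. and independent of the errors, with $Ex_ix_i'=I$ and $\|x_i\|^2\le Cp$. If $p=O(n^{4/5})$, the matrix Chernoff inequality (Tropp, 2012) gives $X'X\ge\frac n2I$, and hence $h\le2Cp/n$, with probability tending to one. So Corollary 3.5 applies conditionally on $X$. No uniformity over directions is needed in the distribution of $x_i'w$.

## 5. Consistency in the quantile case.

This section proves Lemma 3.3 under Q. For a discontinuous score, one linear step does not give a sufficiently accurate point $y$. We therefore generate $y$ and the errors together. Each error is confined to an interval whose length is repeatedly halved, and the intervals are moved so as to cancel the score accumulated so far. Narrowing attention to observations near the current fit is a familiar computational device (Floyd and Rivest, 1975; Portnoy and Koenker, 1997). Here it is used to construct a coupling.

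PROOF OF LEMMA 3.3 UNDER Q. By rescaling and (2.3), assume that $d=1$ and $X'X=I$, so that $\|x_i\|^2=h_i$. Put $\nu=\frac12\min(\tau,1-\tau)$ and
$$Q(u)=\inf\{t:P(R_1\le t)\ge\tau+u\}.$$
Condition Q gives a constant $M$ such that

$$|Q(u)-u|\le Mu^2\quad\text{for }|u|\le3\nu/2. \tag{5.1}$$

*Step 1: the construction.* Choose $K$ with $2h\le2^{-K}<4h$. Let $\delta_k=2^{-k}$ for $0\le k\le K$, let $\delta_{K+1}=0$, and let $\pi_k=\delta_k-\delta_{k+1}$. Then $h\le2^{-k-1}\le\pi_k\le2^{-k}$. Let $S_i,S_i^*$, $i\le n$, be independent uniform variables on $(0,1)$. Put
$$N_k=\{i:\delta_{k+1}<S_i\le\delta_k\},\qquad B_k=\pi_k^{-1}\sum_{i\in N_k}x_ix_i' .$$
Let $\Pi_k$ be the spectral projection of $B_k$ for the interval $[\frac12,\frac32]$.

Start from $w_0=0\in\mathbb R^p$ and $a_{0i}=0$, and proceed as follows for $k=0,\dots,K$. For every $i$, let $o_{ki}$ be the point of $[-\nu\pi_k,\nu\pi_k]$ nearest to $x_i'w_k$. Put
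$$a_{k+1,i}=a_{ki}+o_{ki},\qquad I_{ki}=a_{ki}+\delta_k[-\tau,1-\tau],$$
and use the same formula for $I_{k+1,i}$. Then $I_{k+1,i}\subset I_{ki}$. The difference consists of an upper piece of length $(1-\tau)\pi_k-o_{ki}$ and a lower piece of length $\tau\pi_k+o_{ki}$. Both lengths lie in $[\nu\pi_k,\pi_k]$.

For $i\in N_k$, choose the upper piece if $S_i^*\le1-\tau-o_{ki}/\pi_k$, and set $s_i=1$, $u_i=\tau$. Otherwise choose the lower piece, and set $s_i=-1$, $u_i=\tau-1$. Let $U_i$ be the point of the chosen piece which lies the fraction $(S_i-\delta_{k+1})/\pi_k$ of the way from its inner end to its outer end. Complete the step by setting

$$\eta_k=\sum_{i\in N_k}x_i(u_i+o_{ki}/\pi_k),$$

$$w_{k+1}=\Pi_k\{(I-B_k)w_k+\eta_k\},\qquad b_k=(I-\Pi_k)\{(I-B_k)w_k+\eta_k\}.$$

At the end put
$$a_i=a_{K+1,i},\qquad y=X\sum_{k=0}^Kw_k,\qquad R_i=Q(U_i).$$
The intervals $I_{ki}$ shrink to the point $a_i$. Adding the lengths of the pieces between $a_i$ and $U_i$ gives

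$$|a_i|\le\nu,\qquad \nu S_i\le s_i(U_i-a_i)\le S_i. \tag{5.2}$$

For $i\in N_k$ define $f_i=(x_i'w_k-o_{ki})/\pi_k$. Then $\sum_{i\in N_k}x_i(u_i-f_i)=w_{k+1}-w_k+b_k$. Summing over $k$ shows that, for $z\in V$,

$$u'z=b'z+f'z,\qquad\text{where }\ b=X\Big(w_{K+1}+\sum_{k=0}^Kb_k\Big). \tag{5.3}$$

*Step 2: the errors have the right law.* Let $\mathscr F_k$ be generated by $N_0,\dots,N_{k-1}$ and the pairs $(S_i,S_i^*)$ with $i$ in these sets. It determines $w_k$, and hence $I_{ki}$ and $I_{k+1,i}$. Given $\mathscr F_k$, the remaining pairs are independent and uniform on $(0,\delta_k]\times(0,1)$.

We claim that, given $\mathscr F_k$, the remaining $U_i$ are independent and uniform on $I_{ki}$. This is vacuous for $k=K+1$. Suppose that it holds for $k+1$. Given $\mathscr F_k$, each remaining index independently belongs to $N_k$ with probability $\pi_k/\delta_k$, and in that case $U_i$ is uniform on $I_{ki}\setminus I_{k+1,i}$. Given $\mathscr F_{k+1}$, the other $U_i$ are independent and uniform on the $\mathscr F_k$-measurable intervals $I_{k+1,i}$. This proves the claim for $k$.

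At $k=0$ the claim says that the $U_i$ are i.i.d. uniform on $[-\tau,1-\tau]$. So $R$ has the required distribution.

*Step 3: conditional moments.* Let $E_S$ and $\|\cdot\|_{r,S}$ refer to the conditional law given $S=(S_1,\dots,S_n)$. Given $S$ and $\mathscr F_k$, the variables $u_i+o_{ki}/\pi_k$, $i\in N_k$, are independent and centered, and each has range of length one. By Hoeffding's lemma, the conditional mean of $\exp(x'\eta_k)$ is at most $\exp(\pi_kx'B_kx/8)$ for $x\in\mathbb R^p$.

Now $\|(I-B_k)\Pi_k\|\le\frac12$, $\|B_k\Pi_k\|\le\frac32$ and $\frac14+\frac3{16}<\frac12$. Induction on $k$ therefore gives $E_S\exp(x'w_k)\le\exp(2^{-k}\|x\|^2)$.

Put $M_k=(I-\Pi_k)(I-B_k)$. Since $t\le6(1-t)^2$ for $t\ge0$ outside $[\frac12,\frac32]$, the same calculation gives $E_S\exp(x'b_k)\le\exp(2^{1-k}\|M_kx\|^2)$. Thus, for every $r$,

$$\|x'w_k\|_{r,S}\le C2^{-k/2}\|x\|,\qquad \|x'b_k\|_{r,S}\le C2^{-k/2}\|M_kx\|. \tag{5.4}$$

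The difference $x_i'w_k-o_{ki}$ vanishes unless $|x_i'w_k|>\nu\pi_k$. So for any $s\ge1$ its absolute value is at most $C\pi_k|x_i'w_k/\pi_k|^{2s}$. Hence

$$\|x_i'w_k-o_{ki}\|_{r,S}\le C\pi_k(2^kh_i)^s. \tag{5.5}$$

Sum (5.4), and (5.5) with $s=2$, over $k$. This gives $E\|y\|^2\le Cp$ and

$$\|\Omega_i\|_{r,S}\le Ch_i,\qquad\text{where }\ \Omega_i=|y_i-a_i|+2Ma_i^2. \tag{5.6}$$

*Step 4: $b$ is negligible.* We use the noncommutative Rosenthal inequality (Junge and Xu, 2008; see also Junge and Zeng, 2013). For independent centered symmetric random matrices $Y_i$ and a positive integer $r$, it states that
$$E\operatorname{tr}\Big(\sum Y_i\Big)^{2r}\le C_r\Big\{\operatorname{tr}\Big(\sum EY_i^2\Big)^r+\sum E\operatorname{tr}Y_i^{2r}\Big\},$$
with $C_r$ independent of the dimension.

Take $Y_i=(\pi_k^{-1}1\{i\in N_k\}-1)x_ix_i'$. Then $\sum Y_i=B_k-I$ and $\sum EY_i^2\le(h/\pi_k)I$. Also $\sum E\operatorname{tr}Y_i^{2r}\le2p(h/\pi_k)^{2r-1}$. The nonzero eigenvalues of $M_k$ exceed $\frac12$ in absolute value, so for even $r$,
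$$E\operatorname{tr}M_k^r\le2^rE\operatorname{tr}(I-B_k)^{2r}\le Cp(2^kh)^r .$$

By Jensen's inequality, $\|M_kx_i\|^r\le h^{r/2-1}x_i'M_k^rx_i$. Combining this with (5.4) gives
$$\sum_iE|x_i'b_k|^r\le Cph^{r-1}(2^kh)^{r/2},\qquad \sum_iE|x_i'w_{K+1}|^r\le Cph^{r-1}.$$
Since $\sum_{k\le K}(2^kh)^{1/2}\le C$, Minkowski's inequality shows that the $r$th absolute moments of the coordinates of $b$ sum to at most $Cph^{r-1}$, for every even $r$. So $b$ is negligible.

*Step 5: growth away from $y$.* Fix $\nu_1\in(0,\nu/2]$ with $4M\nu_1\le1$, and put $t_i=s_i(R_i-y_i)$. By (5.2) and monotonicity of $Q$,
$$s_iR_i\ge s_iQ(a_i+s_i\nu_1S_i),\qquad\text{and}\qquad s_iR_i\le s_iQ(a_i+s_iS_i)\ \text{ if }S_i\le\nu_1 .$$
With (5.1), these give $t_i\ge\nu_1S_i/2-\Omega_i$, and $t_i\le2S_i+\Omega_i$ if $S_i\le\nu_1$.

Let $\Omega_i^*=\Omega_i1\{\Omega_i>\nu_1S_i/2\}$. Then $t_i\ge-\Omega_i^*$, and $t_i\le3S_i+\Omega_i^*$ if $S_i\le\nu_1$. By (5.6), $E_S\Omega_i^*\le C\min(h_i,h_i^3/S_i^2)$. Integrating over $S_i$ gives
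$$\sum E\Omega_i^*\le C\sum h_i^2\le Cph .$$

Since $\rho(x)-u_ix=(-s_ix)_+$,

$$\begin{aligned}L(y+z)-L(y)+u'z&=\sum\{(s_iz_i-t_i)_+-(-t_i)_+\}\\&\ge\sum(s_iz_i-3S_i)_+1\{S_i\le\nu_1\}-2\sum\Omega_i^* .\end{aligned}$$

Define
$$g_i^+(t)=1\{S_i^*\le\nu,\ S_i\le\nu_1\min(t,1)\},\qquad g_i^-(t)=1\{S_i^*>1-\nu,\ S_i\le\nu_1\min(t,1)\}.$$
These families satisfy the hypotheses of Lemma 3.2(b) with $\gamma=\nu\nu_1$. The event $S_i^*\le\nu$ forces $s_i=1$, and $S_i^*>1-\nu$ forces $s_i=-1$. As $\nu_1\le\frac13$, it follows that
$$G_i^+(z_i)+G_i^-(-z_i)\le(s_iz_i-3S_i)_+1\{S_i\le\nu_1\}.$$
Hence, with $EZ\le Cph$,

$$L(y+z)-L(y)\ge c\Delta(z)-2\|z\|^2/T-Z-u'z. \tag{5.7}$$

*Step 6: the term $f'z$.* Let $\Lambda_i=\max(1,S_i/h)$. For $i\in N_k$ we have $2^kh_i\le h_i/(h\Lambda_i)$. So (5.5) gives $E_S|f_i|^r\le C(h_i/h)\Lambda_i^{-s}$ for any fixed $r,s\ge1$. Since $E\Lambda_i^{-2}\le2h$,

$$\sum E|f_i|^r\Lambda_i^s\le Cp\qquad(r\ge1,\ s\ge0). \tag{5.8}$$

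Let $g_i(t)=(t/h)^\epsilon1\{(t/h)^\epsilon\ge\Lambda_i\}$. Its mean is zero for $t<h$, and is at most $h(t/h)^{2\epsilon}\le\min(t,1)$ on $[h,T]$. So this family is admissible.

Given $\theta>0$, put $t_i^*=h\max(\Lambda_i,|f_i|/\theta)^{1/\epsilon}$. Then $\theta g_i(t)\ge|f_i|$ for $t\ge t_i^*$. Separating the cases $|z_i|\le T$ and $|z_i|>T$ gives

$$|f_iz_i|\le\theta G_i(|z_i|)+|f_i|t_i^*+h^qz_i^2+|f_i|1\{|f_i|>1/h\}|z_i| .$$

By Lemma 3.2(a), the first terms sum to at most $96\theta\Delta(z)+\theta Z$. By (5.8), $\sum E|f_i|t_i^*\le Cph$. Also by (5.8), the vector with coordinates $f_i1\{|f_i|>1/h\}$ has mean squared length at most $Cph^q$, so it is negligible.

Take $\theta$ small. Then (5.3), (5.7), Step 4 and (3.4) give (3.3). □

## 6. Sharpness in the analysis of covariance case.

Let $k=\lfloor n/2p\rfloor$ and $N=2k$. Consider the following design, with parameters $\mu,\alpha_1,\dots,\alpha_{p-1}$. For $j<p$, block $j$ has $k$ observations located at $\mu+\alpha_j$ and $k$ located at $\mu-\alpha_j$. A last block has $N$ observations located at $A\mu$, where $A=\theta p/N$ and $\theta>0$ is a small constant. Any remaining rows are zero.

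The columns are orthogonal, so they can be rescaled to make $X'X=nI$. Also
$$\frac pn\le h\le\frac1N\Big(1+\frac1{p-1}\Big).$$
Thus $h\sim p/n$ if $p\to\infty$ and $p/n\to0$, which is asymptotically the least possible leverage.

Estimating the $\alpha_j$ biases $\hat\mu$ by an amount of order $h$. This is the effect found by Neyman and Scott (1948); for robust regression it appears in Huber (1973) and Mammen (1989). In the present design the last block magnifies the bias by the factor $A$, while a bounded score prevents that block from correcting it.

Two cases will be considered.

**(A)** Condition P holds, $\psi$ is bounded, $R_1$ has a bounded continuous density $f$, and
$$\kappa\equiv-\frac{\lambda''(0)E\psi^2(R_1)}{2d^2}-\frac{E\psi(R_1)\psi'(R_1)}d\ne0 .$$

**(B)** $\rho(r)=|r|/2$ and $R_1=U+U^2/2$, with $U$ uniform on $[-\frac12,\frac12]$.

In case (A), $\lambda''(t)=-\int f(x+t)\,d\psi'(x)$ is bounded and continuous. For Huber's score, $\kappa\ne0$ if, for example, $f(1)=f(-1)$ and $P(R_1>1)\ne P(R_1<-1)$. In case (B), condition Q holds with $\tau=\frac12$.

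**THEOREM 6.1.** *Assume (A) or (B), and let $p/n\to0$ and $p/n^{2/3}\to\infty$. If $\theta$ is small enough, there is $c>0$ such that, for the design above and with probability tending to one, every minimizer satisfies*
$$\max_i|x_i'\hat\beta|\ge cph^2,\qquad \|X\hat\beta\|^2\ge cp^2h^3 .$$

PROOF. In case (A), replacing $R$ by $-R$ and $\rho(r)$ by $\rho(-r)$ changes the sign of $\kappa$, so assume $\kappa>0$.

Minimizing the objective of block $j$ over $\alpha_j$ leaves a convex function of $\mu$. Let $-\Gamma_j$ be a subgradient of this function at $\mu_0=x/N$, where $x>0$ is a small constant. The $\Gamma_j$ are i.i.d. and bounded by $CN$. We show below that

$$\liminf E\Gamma_1>0. \tag{6.1}$$

Since $p/N^2\to\infty$, Chebyshev's inequality then gives $\sum\Gamma_j\ge cp$ with probability tending to one. The objective of the last block has slope at most $AN\sup|\psi|=\theta p\sup|\psi|$. For small $\theta$, the full objective minimized over the $\alpha_j$ therefore has a negative subgradient at $\mu_0$. This forces $\hat\mu\ge\mu_0$. The $N$ fitted values in the last block are then at least $\theta xp/N^2$, which gives both assertions.

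*Proof of (6.1) in case (A).* Let $s_i=\pm1$ mark the two halves of the block, and let $e_i=\psi(R_i)$. Let $\hat\alpha$ be the least root of $\sum s_i\psi(R_i-\mu_0-s_i\alpha)=0$. It exists because $\psi$ takes both signs. Then $\Gamma_1=\sum\psi(R_i-\mu_0-s_i\hat\alpha)$. Put
$$Z_\pm(t)=\sum_{s_i=\pm1}\{\psi'(R_i-t)-\lambda'(t)\}.$$
Then

$$\Gamma_1-\sum e_i=-k\{\lambda(\mu_0+\hat\alpha)+\lambda(\mu_0-\hat\alpha)\}-\int_0^{\mu_0+\hat\alpha}Z_+-\int_0^{\mu_0-\hat\alpha}Z_-. \tag{6.2}$$

Each process $k^{-1/2}Z_\pm$ is an integral of translates of the empirical process against the finite signed measure $d\psi'$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its supremum has bounded moments of all orders. By Donsker's theorem, it is asymptotically equicontinuous.

Monotonicity of the score and Hoeffding's inequality give $P(|\hat\alpha|>t)\le2e^{-ckt^2}$ for $0<t\le t_0$, where $t_0$ is a constant. On $\{|\hat\alpha|\le t_0\}$, the absolute value of (6.2) is at most
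$$C(1+k\hat\alpha^2)+(\mu_0+|\hat\alpha|)(\sup|Z_+|+\sup|Z_-|).$$
It is always at most $Ck$. So (6.2) has bounded second moments.

The score equation gives $\sqrt N\hat\alpha=\zeta_1/d+o_p(1)$, where $\zeta_1=N^{-1/2}\sum s_ie_i$. Let $\zeta_2=N^{-1/2}\{Z_+(0)-Z_-(0)\}$. Then (6.2) equals
$$-dx-\frac{\lambda''(0)}{2d^2}\zeta_1^2-\frac{\zeta_1\zeta_2}d+o_p(1).$$
By uniform integrability, $E\Gamma_1\to\kappa-dx$. This is positive for small $x$.

*Proof of (6.1) in case (B).* Let $R_{(j)}$ and $\tilde R_{(j)}$ be the order statistics of the two halves. The block objective is half the sum of the distances from $\alpha$ to the increasing sequence $R_{(j)}-\mu$ and the decreasing sequence $\mu-\tilde R_{(j)}$. The $k$ intervals between corresponding terms intersect pairwise, so they have a common point. The minimum over $\alpha$ is therefore $\frac12\sum_j|R_{(j)}+\tilde R_{(j)}-2\mu|$.

Put $F_j=U_{(j)}+\tilde U_{(j)}$ and $D_j=(U_{(j)}^2+\tilde U_{(j)}^2)/2$. Then $\Gamma_1=\sum\operatorname{sign}(F_j+D_j-x/k)$. By symmetry $E\sum\operatorname{sign}F_j=0$, so

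$$\tfrac12E\Gamma_1=\sum_jP(F_j<0,\ F_j+D_j>x/k)-\sum_jP(F_j>0,\ F_j+D_j<x/k).$$

The density of $U_{(j)}$ at $u$ is $kP\{\operatorname{Bin}(k-1,\frac12+u)=j-1\}$. By Stirling's formula it is at most $C\sqrt k$ for $|u|\le\frac14$. For large $k$ it is at least $c\sqrt k$ when $|u|\le3/\sqrt k$ and $|j-k/2|\le\sqrt k$.

If $x<\frac14$, the event in the first sum contains
$$\{k^{-1/2}\le U_{(j)}\le2k^{-1/2},\ -1/(4k)\le F_j<0\}.$$
This has probability at least $ck^{-1/2}$ for $|j-k/2|\le\sqrt k$. So the first sum is at least a positive constant which does not depend on $x$.

The event in the second sum requires $0<F_j<x/k$ and $|U_{(j)}|,|\tilde U_{(j)}|\le\sqrt{2x/k}$. Conditioning on $U_{(j)}$ bounds that sum by
$$C\sqrt k\,\frac xk\sum_jP\big(|U_{(j)}|\le\sqrt{2x/k}\big)\le Cx^{3/2}.$$
So (6.1) holds for small $x$. □

**COROLLARY 6.2.** *Assume (A) or (B), and let $p/n\to0$. Then $\|\hat\beta\|^2=O_p(p/n)$ for every balanced sequence of designs if and only if $p=O(n^{3/4})$. Also, $\|\hat\beta\|\to_p0$ for every balanced sequence if and only if $p=o(n^{4/5})$.*

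PROOF. Sufficiency is Corollary 3.5. If the first growth condition fails, pass to a subsequence on which $p/n^{3/4}\to\infty$. If the second fails, pass to one on which $p/n^{4/5}$ is bounded away from zero. In either case Theorem 6.1 gives balanced designs with $\|\hat\beta\|^2\ge cp^5/n^4$ with probability tending to one. □

REMARKS. (1) In case (B) the errors are bounded. The designs have $X'X=nI$ and satisfy Portnoy's conditions X3 and X4, and one may take $p\log p/n\to0$. Case (A) likewise allows bounded errors. So beyond $p=n^{3/4}$ some replacement for his conditions X1 and X2 is needed, and the reason is skewness rather than heavy tails.

(2) Under P, $h\to0$ and $ph^{q/2}=O(1)$, the proof of Theorem 3.4 gives the more precise statement
$$\|X\hat\beta-H\psi(R)/d\|^2=O_p(ph+p^2h^3),$$
where $\psi$ acts coordinatewise. The usual linear approximation therefore has squared error $o_p(p)$ whenever $ph^3\to0$.
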